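\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmnum}{Theorem}
\renewcommand{\thethmnum}{\Alph{thmnum}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title[Stability of CUR Sampling by Counting Dimensions]{Stability of Sampling for CUR Decompositions by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{CUR Decomposition, Column Subset Selection, Randomized Sampling, Coupon Collecting}
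\subjclass[2020]{15A23, 65F55, 68W20}

\begin{document}

\begin{abstract}
This note gives a short, elementary proof of the theorem of Hamm and Huang that an exact CUR decomposition of a low-rank matrix is obtained with high probability when columns and rows are drawn from perturbations of the squared-length distributions. By Bessel's inequality, each draw shrinks the expected number of missing dimensions by a fixed factor, and this observation replaces the matrix concentration theory behind the original proof. The argument is self-contained, treats real and complex matrices together, gives explicit constants, and dispenses with one hypothesis. Stability of leverage score sampling follows as a special case.
\end{abstract}

\maketitle

\section{Introduction}

A matrix of low rank is determined by a few of its own columns and rows. The CUR decomposition makes this explicit: if a column submatrix $C$ and a row submatrix $R$ have the same rank as $A$, then $A=CU^\dagger R$, where $U$ is their intersection. Since the factors consist of actual data, they are often easier to interpret than singular vectors.

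A cheap way to find $C$ and $R$ is to draw columns and rows at random, with probabilities proportional to their squared lengths. In practice these probabilities may be known only roughly, for instance because the data are noisy. The main theorem of Hamm and Huang \cite[Theorem 5.1]{HH} says that the method tolerates such errors. Their proof shows that a rescaled sample approximates the Gram matrix of $A$ in the spectral norm, which calls for a law of large numbers for random operators.

The conclusion of the theorem, however, concerns only ranks. Here we follow the rank of the sample directly, one draw at a time. The only probabilistic estimate needed is that a nonnegative integer-valued random variable is nonzero with probability at most its mean.

\section{Main Results}

We begin with informal statements, each pointing to its precise version. The first is the theorem of Hamm and Huang; its proof is the contribution of this note.

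\begin{thmnum}[Theorem \ref{THM:Stable}]\label{THM:A}
Let $A$ have rank $k$, and let the sampling probabilities dominate a fixed multiple of the squared-length probabilities. Then $O(k\log k)$ independent draws of columns and of rows give $A=CU^\dagger R$ with high probability. The implied constant depends on that multiple and on the condition number of $A$.
\end{thmnum}

The idea is that of coupon collecting. If the columns drawn so far miss $D$ dimensions of the column space, then the columns outside their span have total squared length at least $D\sigma_k(A)^2$. Hence the next draw gains a dimension with probability at least a fixed multiple of $D$, and the mean of $D$ decays geometrically.

Applied to the matrix of singular vectors, the same estimate gives the other stability result of \cite{HH}, which was obtained there by a separate method.

\begin{thmnum}[Corollary \ref{COR:Lev}]\label{THM:B}
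Theorem \ref{THM:A} holds with leverage scores in place of squared lengths, and then the condition number plays no role.
\end{thmnum}

\subsection{Prior Works}

The proof in \cite{HH} adapts an argument of Rudelson and Vershynin and invokes their operator law of large numbers \cite[Theorem 3.1]{RV}, which rests on symmetrization and the noncommutative Khintchine inequality. The other standard route to the rank of a random submatrix (see, e.g., \cite{IW,Yang}) is the matrix Chernoff inequality, which rests on the Golden--Thompson inequality \cite{AW} or on Lieb's concavity theorem \cite{Tropp}. In particular, the bound $ke^{-\lambda d}$ in Proposition \ref{PROP:Span} can be read off from \cite[Theorem 1.1]{Tropp}, and we do not claim it as new. Both routes also bound the smallest nonzero singular value of the sample from below. Our argument gives no such bound, and the theorem does not require one.

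The two steps of our argument have precedents outside the CUR literature. Geometric decay of an expected rank deficit was used by Karger \cite{Karger} to show that a random subset of a matroid with many disjoint bases contains a basis. The closest work we know is the rejection sampler for determinantal point processes of Derezi\'nski, Clarkson, Mahoney, and Warmuth \cite{DCMW} and of Barthelm\'e, Tremblay, and Amblard \cite{BTA}. Its analysis shows that $O(k\log k)$ leverage score samples typically contain a determinantal sample, and hence a basis. For exact leverage scores, our inequality \eqref{EQN:Key} is essentially their computation of the acceptance probability, which \cite{BTA} combines with a tail bound for sums of geometric waiting times. We need no auxiliary sampler, waiting times, or such tail bound. Finally, the contraction factor $1-\sigma_k^2/\|A\|_F^2$ is familiar from the randomized Kaczmarz method of Strohmer and Vershynin \cite{SV}. We are not aware of an earlier proof of the Hamm--Huang theorem along these lines.

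\subsection{Layout}

Section \ref{SEC:Background} fixes notation and proves the one fact about CUR decompositions that we use. Sections \ref{SEC:Sampling}--\ref{SEC:Lev} state the sampling estimate and the precise forms of Theorems \ref{THM:A} and \ref{THM:B}, and Section \ref{SEC:Summary} compares sample sizes. The complete proof of the main theorem consists of Lemma \ref{LEM:CUR} and Sections \ref{SEC:ProofSpan} and \ref{SEC:ProofStable}; it uses no result from the references.

\section{Background}\label{SEC:Background}

\subsection{Notations}

Throughout, $\K$ is $\mathbb{R}$ or $\mathbb{C}$, $\log$ is the natural logarithm, and $x_+:=\max\{x,0\}$. The matrix $A\in\K^{m\times n}$ has rank $k\geq1$, columns $a_1,\dots,a_n$, and compact singular value decomposition $A=W_k\Sigma_kV_k^*$, with singular values $\sigma_1\geq\dots\geq\sigma_k>0$. Its condition number is $\kappa:=\sigma_1/\sigma_k$ and its stable rank is $r:=\|A\|_F^2/\sigma_1^2$, so that
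\begin{equation}\label{EQN:rk}
r\kappa^2=\|A\|_F^2/\sigma_k^2\geq k.
\end{equation}
A unit vector $u=W_kz$ in the column space of $A$ satisfies
\begin{equation}\label{EQN:sigma}
\|A^*u\|_2=\|\Sigma_kz\|_2\geq\sigma_k.
\end{equation}
The squared-length distributions are
\[
p_j^{\mathrm{col}}:=\frac{\|A(:,j)\|_2^2}{\|A\|_F^2},\qquad q_i^{\mathrm{row}}:=\frac{\|A(i,:)\|_2^2}{\|A\|_F^2}.
\]

For lists $I$ and $J$ of row and column indices, with repetitions allowed, we write $C=A(:,J)$, $R=A(I,:)$, and $U=A(I,J)$. The Moore--Penrose pseudoinverse of $U$ is $U^\dagger$. In all sampling statements, $I$ consists of $d_1\geq1$ draws from a distribution $\widetilde q$, the list $J$ consists of $d_2\geq1$ draws from a distribution $\widetilde p$, and all the draws are independent.

\subsection{A criterion for CUR decompositions}

The following is part of a known characterization \cite[Theorem 5.5]{HHPersp}. We include a direct proof.

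\begin{lemma}\label{LEM:CUR}
If $\rank(C)=\rank(R)=k$, then $\rank(U)=k$ and $A=CU^\dagger R$.
\end{lemma}

\begin{proof}
By hypothesis, $A=CX$ and $A=YR$ for some matrices $X,Y$. Taking rows $I$ of the first identity and columns $J$ of the second gives $R=UX$ and $C=YU$. Thus
\[
CU^\dagger R=YUU^\dagger UX=YUX=CX=A,
\]
and $k=\rank(YUX)\leq\rank(U)\leq\rank(C)=k$.
\end{proof}

\section{Column and Row Sampling for CUR Decompositions}\label{SEC:Sampling}

Lemma \ref{LEM:CUR} lets us treat columns and rows separately. We state the estimate for columns; for rows one applies it to $A^*$, which has the same $k$, $r$, and $\kappa$.

\begin{proposition}\label{PROP:Span}
Suppose that $\widetilde p_j\geq\alpha^2p_j^{\mathrm{col}}$ for all $j$, where $\alpha>0$, and put
\[
\lambda:=\frac{\alpha^2\sigma_k^2}{\|A\|_F^2}=\frac{\alpha^2}{r\kappa^2}.
\]
If $C$ consists of $d$ columns of $A$ drawn independently from $\widetilde p$, then
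\[
\Prob\{\rank(C)<k\}\leq\E[k-\rank(C)]\leq k(1-\lambda)^d\leq ke^{-\lambda d}.
\]
\end{proposition}

We prove this in Section \ref{SEC:ProofSpan}.

\begin{remark}
The middle inequality is sharp for every $k$, $d$, and $\alpha\in(0,1]$. Take $A=\diag(1,\dots,1,0)$ of order $k+1$, give each nonzero column probability $\alpha^2/k=\lambda$, and give the remaining mass to the zero column. Then $k-\rank(C)$ counts the nonzero columns never drawn, and its mean is $k(1-\lambda)^d$.
\end{remark}

\section{Stability of Column/Row Sampling}\label{SEC:Stability}

\subsection{Randomized Sampling}

Here is \cite[Theorem 5.1]{HH} with explicit constants. The proof is in Section \ref{SEC:ProofStable}.

\begin{theorem}\label{THM:Stable}
Fix any $c_0>0$ and put $c:=\min\{c_0\log2,\frac12\}$. Let $A\in\K^{m\times n}$ have rank $k$, stable rank $r$, and condition number $\kappa$. Assume that $\alpha,\beta>0$, $\delta\in(0,1)$, $0<\eps<\kappa^{-1}$, and that for all $i,j$,
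\[
\widetilde p_j\geq\alpha^2p_j^{\mathrm{col}},\qquad \widetilde q_i\geq\beta^2q_i^{\mathrm{row}},\qquad
d_1,d_2\geq c_0\,\frac{r}{\eps^4\delta}\log\Big(\frac{r}{\eps^4\delta}\Big).
\]
Then $\rank(U)=k$ and $A=CU^\dagger R$ with probability at least
\begin{equation}\label{EQN:Prob}
\big(1-2e^{-c\alpha^2/\delta}\big)_+\big(1-2e^{-c\beta^2/\delta}\big)_+.
\end{equation}
The same is true after repeated indices are deleted from $I$ and $J$.
\end{theorem}

\begin{remark}
The statement in \cite{HH} allows a separate constant $\alpha_j$ or $\beta_i$ for each index, but its conclusion involves only their minima $\alpha$ and $\beta$, so it is covered by the form above. It also assumes that $\eps<\delta^{-1/4}\sqrt{2\min\{\alpha,\beta\}}$, $d_1\leq m$, and $d_2\leq n$, none of which we need. The absolute constants $c_0$ and $c$ are unspecified there. Taking $\alpha=\beta=1$ gives the unperturbed result \cite[Theorem 4.2]{HH}.
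\end{remark}

\begin{remark}
The product \eqref{EQN:Prob} is printed in \cite{HH} without positive parts. This matters only when both factors are negative. The proof there multiplies two lower bounds on probabilities, so \eqref{EQN:Prob} is what it establishes, and the other reading is false for every choice of $c_0$ and $c$. To see this, let $\eta>0$ be small and take
\[
A=\diag(1,\eta,0,\dots,0),\qquad \widetilde p=\widetilde q=(1-\eta^6,\eta^6,0,\dots,0),
\]
with $\alpha=\beta=\eta^2$, $\eps=\eta/2$, and $\delta=1/2$. All hypotheses of \cite{HH} hold with some $m=n=d_1=d_2=O(\eta^{-4}\log(1/\eta))$. Success requires drawing the second column, which has probability at most $d_2\eta^6$. As $\eta\to0$ this tends to $0$, whereas $(1-2e^{-2c\eta^4})^2\to1$.
\end{remark}

\subsection{A Corollary}

If one does not insist on the parameters of Theorem \ref{THM:Stable}, the sampling estimate gives a more direct guarantee.

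\begin{corollary}\label{COR:Length}
Let $\alpha,\beta,\delta>0$, and suppose that $\widetilde p_j\geq\alpha^2p_j^{\mathrm{col}}$ and $\widetilde q_i\geq\beta^2q_i^{\mathrm{row}}$ for all $i,j$. If
\[
\min\{\beta^2d_1,\alpha^2d_2\}\geq r\kappa^2\big(\log k+\tfrac1\delta\big),
\]
then $A=CU^\dagger R$ with probability at least $(1-e^{-1/\delta})^2$.
\end{corollary}

\begin{proof}
By Proposition \ref{PROP:Span}, each of the independent events $\rank(C)=k$ and $\rank(R)=k$ fails with probability at most $e^{-1/\delta}$. Apply Lemma \ref{LEM:CUR}.
\end{proof}

\section{Stability Based on Leverage Scores}\label{SEC:Lev}

The leverage score distributions are $p_j^{\mathrm{lev}}:=\frac1k\|V_k(j,:)\|_2^2$ and $q_i^{\mathrm{lev}}:=\frac1k\|W_k(i,:)\|_2^2$. The next statement contains \cite[Corollary 6.2]{HH}, which was deduced there from \cite{Yang}.

\begin{corollary}\label{COR:Lev}
Let $\alpha,\beta,\delta>0$, and suppose that $\widetilde p_j\geq\alpha^2p_j^{\mathrm{lev}}$ and $\widetilde q_i\geq\beta^2q_i^{\mathrm{lev}}$ for all $i,j$. If
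\[
\min\{\beta^2d_1,\alpha^2d_2\}\geq k\big(\log k+\tfrac1\delta\big),
\]
then $A=CU^\dagger R$ with probability at least $(1-e^{-1/\delta})^2$.
\end{corollary}

\begin{proof}
The matrix $V_k^*$ has rank and stable rank $k$, condition number $1$, and squared-length column distribution $p^{\mathrm{lev}}$. Since $W_k\Sigma_k$ is injective, $\rank(C)=\rank(V_k^*(:,J))$. Proposition \ref{PROP:Span} applied to $V_k^*$ therefore gives $\Prob\{\rank(C)<k\}\leq ke^{-\alpha^2d_2/k}\leq e^{-1/\delta}$. Using $W_k^*$ gives the same bound for $R$. Conclude by independence and Lemma \ref{LEM:CUR}.
\end{proof}

\section{Summary of Complexities}\label{SEC:Summary}

Table \ref{TAB:Summary} sets the two corollaries beside their counterparts in \cite{HH}, taking $\alpha=\beta$. It shows that the elementary argument loses nothing in sample size or success probability.

\begin{table}[ht]
\small
\renewcommand{\arraystretch}{1.35}
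\begin{tabular}{|c|c|c|c|}
\hline
Distribution & Draws & Success probability & Source\\ \hline
$\widetilde p=p^{\mathrm{col}}$ & $8r\kappa^2(\log(2k)+\frac1\delta)$ & $(1-2e^{-1/\delta})^2$ & \cite[Cor.~6.4]{HH}\\ \hline
$\widetilde p\geq\alpha^2p^{\mathrm{col}}$ & $\alpha^{-2}r\kappa^2(\log k+\frac1\delta)$ & $(1-e^{-1/\delta})^2$ & Cor.~\ref{COR:Length}\\ \hline
$\widetilde p\geq\alpha^2p^{\mathrm{lev}}$ & $8\alpha^{-2}k(\log(2k)+\frac1\delta)$ & $(1-2e^{-1/\delta})^2$ & \cite[Cor.~6.2]{HH}\\ \hline
$\widetilde p\geq\alpha^2p^{\mathrm{lev}}$ & $\alpha^{-2}k(\log k+\frac1\delta)$ & $(1-e^{-1/\delta})^2$ & Cor.~\ref{COR:Lev}\\ \hline
\end{tabular}
\medskip
\caption{Sufficient numbers of column and row draws. The row distribution satisfies the analogous condition in each case.}\label{TAB:Summary}
\end{table}

\section{Proof of Proposition \ref{PROP:Span}}\label{SEC:ProofSpan}

\begin{proof}
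Let $S_t$ be the span of the first $t$ sampled columns, and let $D_t:=k-\dim S_t$, so that $D_0=k$. Condition on the first $t$ draws, and choose orthonormal vectors $u_1,\dots,u_{D_t}$ in the column space of $A$ that are orthogonal to $S_t$. Then
\begin{equation}\label{EQN:Key}
\sigma_k^2D_t\leq\sum_{i=1}^{D_t}\|A^*u_i\|_2^2
=\sum_{j:\,a_j\notin S_t}\ \sum_{i=1}^{D_t}|a_j^*u_i|^2
\leq\sum_{j:\,a_j\notin S_t}\|a_j\|_2^2.
\end{equation}
The three steps use \eqref{EQN:sigma}, the fact that $a_j^*u_i=0$ for $a_j\in S_t$, and Bessel's inequality. Multiplying by $\alpha^2/\|A\|_F^2$ gives
\[
\lambda D_t\leq\sum_{j:\,a_j\notin S_t}\widetilde p_j.
\]
The right side is the conditional probability that the next column falls outside $S_t$. In that case $D_{t+1}=D_t-1$, and otherwise $D_{t+1}=D_t$. Taking expectations,
\[
\E D_{t+1}\leq(1-\lambda)\,\E D_t.
\]
The case $t=0$ shows that $\lambda\leq1$, so we may iterate to get $\E D_d\leq k(1-\lambda)^d\leq ke^{-\lambda d}$. Since $D_d=k-\rank(C)$ is a nonnegative integer, $\Prob\{D_d>0\}\leq\E D_d$.
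\end{proof}

\section{Proof of Theorem \ref{THM:Stable}}\label{SEC:ProofStable}

\begin{proof}
Put $L:=r/(\eps^4\delta)$ and $s:=\max\{1,\log_2L\}$. Since $\eps^{-4}>\kappa^4\geq\kappa^2$, inequality \eqref{EQN:rk} gives $L\geq r\kappa^2/\delta\geq k$. Hence $k\leq2^s$ and $\lambda L\geq\alpha^2/\delta$, where $\lambda=\alpha^2/(r\kappa^2)$. Also $d_2\geq cLs$: for $L\geq2$ this follows from $d_2\geq c_0L\log L$, and for $L<2$ from $d_2\geq1$. By Proposition \ref{PROP:Span}, the probability $f:=\Prob\{\rank(C)<k\}$ satisfies
\[
f^s\leq f\leq ke^{-\lambda d_2}\leq\big(2e^{-c\alpha^2/\delta}\big)^s.
\]
Thus $f\leq2e^{-c\alpha^2/\delta}$. The same argument for $A^*$ gives $\Prob\{\rank(R)<k\}\leq2e^{-c\beta^2/\delta}$.

As $I$ and $J$ are independent, $\rank(C)=\rank(R)=k$ with probability at least \eqref{EQN:Prob}. Deleting repeated indices changes neither rank, so Lemma \ref{LEM:CUR} gives all the conclusions.
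\end{proof}

\end{document}
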